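\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EQ}{\mathbf{E}^{\mathbb{Q}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Preference-Free Learning for Risk-Sensitive Benchmarked Investment in Stable Gaussian Factor Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that one strategy, told neither the drift parameters nor the risk sensitivity, solves the risk-sensitive benchmarked investment problem up to a logarithmic loss. The market is frictionless and has $m$ assets, $K$ rebalancing dates and $n$ factors. Prices and factors are observed. The factors follow a stable, nondegenerate Gaussian autoregression, arbitrarily correlated with returns. The strategy holds the Kelly portfolio of a least-squares forecast and scales it down in extreme states. Besides the data, it uses only the rebalancing schedule and the diffusion matrix of the assets. For every risk sensitivity $\theta>0$, it falls short of the optimal value under known parameters by at most $\frac{n+1}{2}\tr(\Gamma_\theta)\ln K+O((\ln K)^{2/3})$, where $\Gamma_\theta$ is the normalized covariance of returns under the dual measure. When the joint noise covariance is a free parameter, no learning rule has a smaller constant outside a null set of markets, even if it knows $\theta$. Within the hybrid-time submodel of Lleo and Runggaldier, the constant is almost everywhere optimal when asset and factor noises are uncorrelated, and optimal up to a factor $n+1$ otherwise. An example shows that the best time-invariant affine policy chosen in hindsight can lose an amount linear in $K$.
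\end{abstract}

\noindent\textbf{keywords}: risk-sensitive control, Kelly strategies, universal portfolios, free energy-entropy duality, intertemporal hedging, regret.

\noindent\textbf{MSC classes}: 91G10; 93E20; 93E35; 68T05.

\section{Introduction}

This paper studies how much a risk-sensitive investor must lose by not knowing the market's parameters. With known parameters, the Gaussian factor model is well understood \citep{BP99,KN02,DL08}. \citet{LR26a} treat a hybrid-time version, in which prices move continuously while factors and portfolio weights are updated at discrete dates. For unknown parameters, they propose to randomize the control and to learn the saddle point of a dual game by policy gradient or actor-critic methods. They leave the performance of such methods open. We judge a learner by the investor's own criterion, applied to the single history along which she both learns and invests.

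Our starting point is their decomposition of the optimal allocation into the Kelly portfolio and a correction induced by the dual control \citep[Section~4.3]{LR26a}; see also \citet{LR26b}. It says that the optimal allocation is the Kelly portfolio of a \emph{dual market}, whose law \citet{GR12} call the myopic probability. The Kelly portfolio of the true market is not optimal for $\theta>0$ in general, even at long horizons \citep{MS74}. A Kelly investor who \emph{estimates} expected returns is in a different position. The criterion is decided by rare paths that look as if the dual market had generated them. On those paths she estimates the dual market, and so she holds the risk-sensitive portfolio, intertemporal hedge included. She does not need to know $\theta$ for this to happen.

The closest earlier result concerns independent, identically distributed horse races. There, \citet{BLP20} give one betting strategy that is asymptotically optimal without knowledge of the winning probabilities or of the utility parameter. \citet{YAV18} compute the exact cost of universality in the related coding problem, for memoryless sources on a finite alphabet. These settings have no factor dynamics and no hedging demand. Universal portfolios attain the Kelly growth rate in ergodic markets \citep{A92}, or match the best policy of a given class in hindsight \citep{C91,CO96}. Matching the natural class is not enough here. With unbounded factors, the stationary solution of the Bellman equation need not be optimal even when the parameters are known \citep{KN02,GR12}. \citet{FS02} use bounded controls to approach the optimum when the parameters are known. We instead reduce the position gradually, on a logarithmic scale of the state, and prove that this costs only $O(1)$.

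The paper makes four contributions. All concern frictionless markets with observed prices and observed, stable, nondegenerate Gaussian factors (Definition~\ref{def:market}), and a risk sensitivity $\theta>0$. The market and $\theta$ are fixed as the number of periods $K$ grows.

First, we give a deterministic strategy whose regret is at most
\[
c_\theta\ln K+O\big((\ln K)^{2/3}\big),\qquad c_\theta=\tfrac{n+1}{2}\tr\Gamma_\theta ,
\]
in every market and for every $\theta>0$ at once. Here $\Gamma_\theta$ is the normalized covariance of returns in the dual market. The strategy needs the diffusion matrix of the assets and the rebalancing schedule. It solves no Riccati equation and never looks at the benchmark. A version that does not know the horizon has regret $O((\ln K)^4)$.

Second, we prove a matching lower bound. Any learning rule, even a randomized one designed for the given $\theta$, has regret at least $(c_\theta-o(1))\ln K$ for infinitely many $K$ in almost every market. The hybrid-time markets are a lower-dimensional subclass. Within it, we obtain the same bound almost everywhere when asset and factor noises are uncorrelated, and the bound $c_\theta/(n+1)$ in general. The constant $c_\theta$ is nonincreasing in $\theta$.

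Third, we exhibit one-asset markets in which, for a given $\theta>8$, the best time-invariant affine policy chosen \emph{in hindsight} has linear regret. Hence no member of that class, and no universal mixture over it, could prove our upper bound.

Finally, we draw two consequences. The same strategy attains the optimal exponential decay of shortfall probabilities for a family of targets. Independent exploratory noise adds its full cost to the lower bound.

\section{Setting Up the Risk-Sensitive Learning Problem}

\subsection{Model for the Financial Market}

\noindent\textbf{1. Assets, Benchmark and Factors}\\
Let $m,n\ge1$, $d=m+n+1$ and $t_k=k\Delta t$, and let $W$ be a $d$-dimensional Brownian motion under $\mathbb P$. A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. The model of \citet{LR26a} is, for $t\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:hybrid}
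\begin{gathered}
\frac{dS^i_t}{S^i_t}=(a+AX_k)_i\,dt+(\Sigma\, dW_t)_i,\qquad
\frac{dL_t}{L_t}=(c_L+C_LX_k)\,dt+\Xi'dW_t,\\
X_{k+1}=b\,\Delta t+BX_k+\Lambda(W_{t_{k+1}}-W_{t_k}).
\end{gathered}
\end{equation}
Here $S$ collects the discounted prices, $L$ is the benchmark, $X$ is the factor process, and $\Sigma\Sigma'>0$. The portfolio weights equal $h_k\in\mathbb R^m$ on $[t_k,t_{k+1})$.

\medskip
\noindent\textbf{2. Normalized Returns and Positions}\\
Set
\[
Z_k=(\Sigma\Sigma'\Delta t)^{-1/2}\Big(\int_{t_k}^{t_{k+1}}\frac{dS^i_t}{S^i_t}\Big)_{i\le m},\qquad
z_k=(\Sigma\Sigma'\Delta t)^{1/2}h_k,\qquad y_k=\ln\frac{L_{t_{k+1}}}{L_{t_k}} .
\]
We regard $\Sigma\Sigma'$ as known, since it is the rate of quadratic covariation of log prices. The log excess return over the benchmark after $K$ periods is
\begin{equation}\label{eq:R}
R_K=\sum_{k<K}\big[g(z_k,Z_k)-y_k\big],\qquad g(z,Z):=z'Z-\tfrac12|z|^2=\tfrac12|Z|^2-\tfrac12|Z-z|^2 .
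\end{equation}
The Kelly position is thus the conditional mean of $Z_k$.

\medskip
\noindent\textbf{3. The Class of Markets}\\
Let $\phi_k=(1,X_k')'$ and $Y_k=(Z_k',X_{k+1}',y_k)'\in\mathbb R^d$. The initial state $X_0$ is fixed. A matrix is \emph{stable} if its spectral radius is less than one.

\begin{definition}[Market]\label{def:market}
A \emph{market} is a pair $(\Theta,\Omega)$, with $\Theta\in\mathbb R^{d\times(n+1)}$ and $\Omega\ge0$, specifying
\[
Y_k=\Theta\phi_k+D\eps_k,\qquad D=\Omega^{1/2},\qquad \eps_k\ \text{i.i.d. }\mathcal N(0,I_d).
\]
Write $\Theta_Z,\Theta_X,\Theta_y$ and $D_Z,D_X,D_y$ for the row blocks, and $\bar A,B,\bar C$ for the last $n$ columns of $\Theta_Z,\Theta_X,\Theta_y$. We require that $B$ be stable and that $\Omega_{XX}=D_XD_X'>0$.
\end{definition}

Model \eqref{eq:hybrid}, with $B$ stable and $\Lambda\Lambda'>0$, gives the markets with $\Omega_{ZZ}=I_m$. We call these \emph{hybrid}. The definition also covers the continuous-time model of \citet{DL08}, with stable nondegenerate factors, when the weights are piecewise constant. There the drift moves within each period, and $\Omega_{ZZ}\ne I_m$ in general.

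Let $\mathcal M$ be the set of markets with $\Omega>0$. Let $\mathcal M_0\subset\mathcal M$ consist of the hybrid markets with $\Omega_{ZX}=0$, that is, with $\Sigma\Lambda'=0$. Each is an open subset of an affine space and carries its Lebesgue measure.

\subsection{Criterion and Regret}

A \emph{strategy} $H$ chooses $z_k$ as a measurable function of $Y_0,\dots,Y_{k-1}$ and of a random seed independent of the market. Let $\mathcal F_k$ be generated by the seed and $\eps_0,\dots,\eps_{k-1}$. For $\theta>0$, define
\[
J_K(H,\theta)=-\frac1\theta\ln\E\big[e^{-\theta R_K}\big],\qquad J_K^*(\theta)=\sup_HJ_K(H,\theta),\qquad \Reg_K(H,\theta)=J^*_K(\theta)-J_K(H,\theta).
\]
The supremum is taken market by market, so $J_K^*$ is the value to an investor who knows all parameters. A \emph{learning rule} is a sequence $(H_K)$ of strategies, one per horizon, that does not depend on the market.

Throughout, $C$ denotes a positive constant that depends only on the market and $\theta$ and may change from line to line. Constants in $O(\cdot)$ may also depend on $X_0$.

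\section{Solution via the Dual Market}

We construct the dual market, show how to scale positions down at bounded cost, and analyze the learning strategy. Two lemmas then prepare the lower bound. Theorem~\ref{thm:main} collects the results.

When we consider a single period, $x$ is the current state, $\phi=(1,x')'$, $\eps\sim\mathcal N(0,I_d)$, and $Z,X^+,y$ are the blocks of $\Theta\phi+D\eps$. We also write $\phi^+=(1,(X^+)')'$ and
\[
s=(|\phi|^2+|\eps|^2)^{1/2}.
\]

\subsection{The Dual Market}

\begin{proposition}[Stationary Solution]\label{prop:dual}
There are a function $w(x)=\frac12x'\Pi x+\pi'x$ with $\Pi\ge0$, a number $\rho_\theta$ and an affine map $\gamma(x)=\gamma_0+\Upsilon x$ with the following properties. Define the matrix $N$ by $N\phi=\Theta_Z\phi+D_Z\gamma(x)$. For every $x$,
\begin{equation}\label{eq:q}
q:=\exp\big\{-\theta[g(N\phi,Z)-y-\rho_\theta]-w(X^+)+w(x)\big\}
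\end{equation}
is, as a function of $\eps$, the density of $\mathcal N\big(\gamma(x),(I+D_X'\Pi D_X)^{-1}\big)$ with respect to $\mathcal N(0,I)$. The matrix $B_\theta=B+D_X\Upsilon$ is stable, and $\Pi$ is nondecreasing in $\theta$.
\end{proposition}

\begin{proof}
Define $\Pi$ through the deterministic problem
\[
x'\Pi x=\min_{u\in\ell^2}\sum_{k\ge0}\big(\theta|\bar Ax_k+D_Zu_k|^2+|u_k|^2\big),\qquad x_0=x,\quad x_{k+1}=Bx_k+D_Xu_k .
\]
As $B$ is stable, $(\bar Ax_k+D_Zu_k)_{k}=\mathcal Ox+\mathcal Su$ for bounded operators $\mathcal O,\mathcal S$ into $\ell^2$. So the minimum is attained, and
\begin{equation}\label{eq:Pi}
\Pi=\mathcal O^*(\theta^{-1}I+\mathcal S\mathcal S^*)^{-1}\mathcal O,
\end{equation}
which is nondecreasing in $\theta$. By dynamic programming,
\[
x'\Pi x=\min_u\big\{\theta|\bar Ax+D_Zu|^2+|u|^2+(Bx+D_Xu)'\Pi(Bx+D_Xu)\big\},
\]
and the optimal control is the unique minimizing feedback $u=\Upsilon x$. This control lies in $\ell^2$, hence so does the optimal state $B_\theta^kx$, for every $x$. Thus $B_\theta$ is stable.

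Now put $\mathcal L(x,u)=\frac\theta2|\Theta_Z\phi+D_Zu|^2-\theta(\Theta_y\phi+D_yu)+\frac12|u|^2+w(\Theta_X\phi+D_Xu)$. The substitution $u=\Upsilon x+\tilde u$ removes the cross terms between $x$ and $\tilde u$. It shows that $\min_u\mathcal L(x,u)$ is quadratic in $x$, with Hessian $\Pi$ and linear coefficient $B_\theta'\pi$ plus a vector independent of $\pi$. Since $I-B_\theta'$ is invertible, there is a unique $\pi$ for which $\min_u\mathcal L(x,u)=w(x)+\mathrm{const}$. Let $\gamma(x)$ be the minimizer.

The Hessian of $\mathcal L$ in $u$ is $I+\theta D_Z'D_Z+D_X'\Pi D_X$, and $Z-N\phi=D_Z(\eps-\gamma(x))$. By \eqref{eq:R},
\begin{align*}
-\theta[g(N\phi,Z)-y]-w(X^+)-\tfrac12|\eps|^2&=-\mathcal L(x,\eps)+\tfrac\theta2|D_Z(\eps-\gamma(x))|^2\\
&=-w(x)-\mathrm{const}-\tfrac12(\eps-\gamma(x))'(I+D_X'\Pi D_X)(\eps-\gamma(x)).
\end{align*}
Take $\theta\rho_\theta=\mathrm{const}+\frac12\ln\det(I+D_X'\Pi D_X)$.
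\end{proof}

Let $\mathbb Q$ have density $\prod_{k<K}q(X_k,\eps_k)$ on $\mathcal F_K$. Under $\mathbb Q$, the seed keeps its law and its independence, and the data follow the \emph{dual market} $T(\Theta,\Omega)=(\tilde\Theta,\tilde\Omega)$, where
\[
\tilde\Theta\phi=\Theta\phi+D\gamma(x),\qquad\tilde\Omega=D(I+D_X'\Pi D_X)^{-1}D' .
\]
In particular $\tilde\Theta_Z=N$, so the strategy $H^N$ given by $z_k=N\phi_k$ is the Kelly strategy of the dual market. Define
\begin{equation}\label{eq:Gamma}
\Gamma_\theta=\tilde\Omega_{ZZ}=D_Z(I+D_X'\Pi D_X)^{-1}D_Z',\qquad c_\theta=\frac{n+1}2\tr\Gamma_\theta,\qquad \xi_k=Z_k-N\phi_k .
\end{equation}
Under $\mathbb Q$ and given $\mathcal F_k$, we have $\xi_k\sim\mathcal N(0,\Gamma_\theta)$. Moreover,
\begin{equation}\label{eq:density}
\ln\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_K}=-\theta\big[R_K(H^N)-\rho_\theta K\big]-w(X_K)+w(X_0).
\end{equation}

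\begin{remark}
\citet{LR26a} restrict the dual measure to shifts of the mean. The exact dual measure also contracts the covariance, which replaces a trace in the value by a log-determinant. This contraction determines $c_\theta$, so we do not use their value formula.
\end{remark}

\begin{lemma}\label{lem:upper}
Uniformly over strategies $H$,
\[
J_K(H,\theta)\le\rho_\theta K-\frac12\sum_{k<K}\EQ|z_k-N\phi_k|^2+O(1).
\]
\end{lemma}

\begin{proof}
Let $e_k=z_k-N\phi_k$. By \eqref{eq:R} and \eqref{eq:density},
\[
\E\big[e^{-\theta R_K}\big]=e^{-\theta\rho_\theta K-w(X_0)}\,\EQ\exp\Big\{w(X_K)+\theta\sum_{k<K}\big(\tfrac12|e_k|^2-e_k'\xi_k\big)\Big\}.
\]
Each summand is at least $\frac14|e_k|^2-|\xi_k|^2$, so its mean is $\frac12\EQ|e_k|^2$ whether or not this is finite. Stability of $B_\theta$ bounds $\EQ|w(X_K)|$. Apply Jensen's inequality.
\end{proof}

\subsection{Scaling Down the Position in Extreme States}

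We interpolate between $H^N$ and the zero position. For the latter, let $w^0(x)=-\theta\bar C(I-B)^{-1}x$. Then $\theta y-w^0(X^+)+w^0(x)$ is affine in $\eps$ and free of $x$. For a suitable number $\rho^0$,
\[
q^0:=\exp\{\theta(y+\rho^0)-w^0(X^+)+w^0(x)\}
\]
is therefore the density of a constant shift of $\eps$. Define the quadratic forms $V(x)=\sum_{j\ge0}|B_\theta^jx|^2$ and $V^0(x)=\sum_{j\ge0}|B^jx|^2$.

\begin{lemma}\label{lem:lyap}
There are $\delta,\eta>0$ such that, for all $x$,
\[
\E\big[q\,e^{\delta V(X^+)-\delta V(x)+2\eta s^2}\big]+\E\big[q^0e^{\delta V^0(X^+)-\delta V^0(x)+2\eta s^2}\big]\le Ce^{-\delta|x|^2/2}.
\]
\end{lemma}

\begin{proof}
Under the density $q$, we have $\eps=\gamma(x)+\zeta$, where $\zeta$ is centered Gaussian with covariance at most $I$. Also $X^+=B_\theta x+D_X\zeta+\mathrm{const}$ and $V(B_\theta x)=V(x)-|x|^2$. Hence, for some $C_1\ge1$,
\[
V(X^+)-V(x)\le-\tfrac34|x|^2+C_1(1+|\zeta|^2),\qquad s^2\le C_1(1+|x|^2+|\zeta|^2).
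\]
The same holds for $q^0$, $V^0$ and $B$. With $\delta=1/(8C_1)$ and $\eta=\delta/(8C_1)$, both exponents are at most $-\frac\delta2|x|^2+\frac14(1+|\zeta|^2)$.
\end{proof}

For a level $r>1$, define the cutoff
\[
\chi_r(t)=\min\Big\{1,\Big(2-\frac{\ln t}{\ln r}\Big)_+\Big\},\qquad t\ge1 .
\]
It equals $1$ for $t\le r$ and $0$ for $t\ge r^2$. With $U=\delta V-w$ and $U^0=\delta V^0-w^0$, set
\[
F_r(x)=\exp\big\{U^0(x)+\chi_r(|\phi|)(U-U^0)(x)\big\},\qquad
\Phi_r(x)=e^{-w(x)}\mathbf 1_{\{|\phi|\le r\}}+e^{-r}F_r(x).
\]
Since $V\ge0$, we have $e^{-r}F_r\le\Phi_r\le2F_r$. Also $|(U-U^0)(x)|\le C|\phi|^2$ and $V^0(x)\ge|x|^2$. Therefore
\begin{equation}\label{eq:Phi}
|\ln\Phi_r-U^0|\le Cr^4,\qquad\inf U^0>-\infty .
\end{equation}
The next proposition is the central estimate. The perturbation $f$ will later carry the estimation error.

\begin{proposition}[One-Period Inequality]\label{prop:step}
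There are $\bar r\ge3$ and $C_0$ with the following property. Let $r\ge\bar r$, $|r^+-r|\le1$, $x\in\mathbb R^n$ and $\beta=\chi_r(|\phi|)$. Let $f$ be a measurable function of $\eps$ such that
\begin{enumerate}[(a)]
\item $f\le\eta s^2$;
\item if $|\phi|\le r$, then $\E[qe^f]\le1-C_0e^{-r}$.
\end{enumerate}
Then
\[
\E\Big[e^{-\theta[\beta g(N\phi,Z)-y-\rho_\theta]+f}\,\Phi_{r^+}(X^+)\Big]\le\Phi_r(x).
\]
\end{proposition}

\begin{proof}
Write $g=g(N\phi,Z)$, and let $\mathcal Ku$ denote the left side with a function $u$ in place of $\Phi_{r^+}$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:drift}
\mathcal KF_{r^+}\le C_2e^{-\delta|x|^2/2}F_r(x).
\end{equation}
Let $\beta^+=\chi_{r^+}(|\phi^+|)$ and $\tilde\beta=\chi_r(s)$. The function $\chi_r(t)$ is Lipschitz in $\ln t$ with constant $1/\ln r$, and $|\chi_r-\chi_{r^+}|\le C/\ln r$. We have $|\phi|\le s$ and $|\phi^+|\le Cs$, and $t|\ln t|$ is bounded on bounded intervals. Hence
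\[
|\beta-\tilde\beta|\,|\phi|s\le\frac{|\phi|s\ln(s/|\phi|)}{\ln r}\le\frac{s^2}{\ln r},\qquad
|\beta^+-\tilde\beta|\,|\phi^+|^2\le\frac{C+\big|\ln(|\phi^+|/s)\big|}{\ln r}\,|\phi^+|^2\le\frac{Cs^2}{\ln r}.
\]
Moreover, $|g|+|(U-U^0)(x)|\le C|\phi|s$ and $|(U-U^0)(X^+)|\le C|\phi^+|^2$. Replacing both $\beta$ and $\beta^+$ by $\tilde\beta$ thus gives, pointwise in $\eps$,
\[
-\theta[\beta g-y-\rho_\theta]+\ln\frac{F_{r^+}(X^+)}{F_r(x)}\le\tilde\beta\psi+(1-\tilde\beta)\psi^0+C+\frac{Cs^2}{\ln r},
\]
where $\psi=\ln q+\delta V(X^+)-\delta V(x)$ and $\psi^0=\ln q^0+\delta V^0(X^+)-\delta V^0(x)$. Choose $\bar r$ so that the last term is at most $\eta s^2$. Although $\tilde\beta$ depends on $\eps$, we always have $e^{\tilde\beta\psi+(1-\tilde\beta)\psi^0}\le e^\psi+e^{\psi^0}$. Now (a) and Lemma~\ref{lem:lyap} give \eqref{eq:drift}.

\emph{Step 2: the case $|\phi|>r$.} For $\bar r$ large enough,
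\[
\mathcal K\Phi_{r^+}\le2\mathcal KF_{r^+}\le2C_2e^{-\delta(r^2-1)/2}F_r(x)\le e^{-r}F_r(x)=\Phi_r(x).
\]

\emph{Step 3: the case $|\phi|\le r$.} Here $\beta=1$ and $F_r(x)=e^{\delta V(x)-w(x)}$. By \eqref{eq:q} and \eqref{eq:drift},
\[
\mathcal K\Phi_{r^+}\le e^{-w(x)}\E[qe^f]+C_2e^{1-\delta|x|^2/2}\,e^{-r}F_r(x).
\]
Outside a fixed ball, the last term is at most $e^{-r}F_r(x)$. Inside that ball $V$ is bounded, so the last term is at most $C_0e^{-r}e^{-w(x)}$; this defines $C_0$. In both cases (b) completes the proof.
\end{proof}

\begin{corollary}\label{cor:value}
$J_K^*(\theta)=\rho_\theta K+O(1)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound. Enlarge $\bar r$ so that $2C_0e^{-\bar r}\le1$. Put $r_k=\bar r+K-k$, $\beta_k=\chi_{r_k}(|\phi_k|)$ and $z_k=\beta_kN\phi_k$. We have
\begin{equation}\label{eq:concave}
g(\beta z,Z)\ge\beta g(z,Z)\qquad(0\le\beta\le1).
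\end{equation}
Apply Proposition~\ref{prop:step} in each period with the constants $f_k=-2C_0e^{-r_k}$, whose sum is bounded. This gives $\E[e^{-\theta(R_K-\rho_\theta K)}\Phi_{\bar r}(X_K)]\le C\Phi_{r_0}(X_0)\le Ce^{\max(U,U^0)(X_0)}$. Finally, $\inf\Phi_{\bar r}>0$ by \eqref{eq:Phi}.
\end{proof}

\subsection{The Least-Squares Kelly Strategy}

\begin{definition}[Strategy $\hat H_K$]\label{def:strategy}
For $K\ge3$, let $\lambda=(\ln K)^{2/3}$, $G_0=\lambda I_{n+1}$ and $\hat N_0=0$. At date $k$, with $\mu_k$ the least eigenvalue of $G_k$, set
\[
r_k=\min\big\{\mu_k^{1/8},\ (\lambda+K-k)^{1/8},\ 2\ln K\big\},\qquad\beta_k=\chi_{r_k}(|\phi_k|),\qquad z_k=\beta_k\hat N_k\phi_k .
\]
Writing $\|M\|_G^2=\tr(MGM')$, update
\[
G_{k+1}=G_k+\beta_k\phi_k\phi_k',\qquad
\hat N_{k+1}=\operatorname*{arg\,min}_{M\in\mathbb R^{m\times(n+1)},\ |M|\le K}\Big\{\|M-\hat N_k\|^2_{G_k}+\beta_k|Z_k-M\phi_k|^2\Big\}.
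\]
\end{definition}

This is recursive ridge regression of returns on factors, followed by a Kelly bet. Neither $\theta$ nor the benchmark appears. Positions are bounded, so $J_K(\hat H_K,\theta)$ is finite for each $K$.

Step 2 below is the standard potential argument for online least squares \citep{AW01,V01}, with a projection as in \citet{HAK07}.

\begin{proposition}\label{prop:learn}
There is $K_0$, depending only on the market and $\theta$, such that for all $K\ge K_0$, all $j\le K$ and all initial states, the strategy $\hat H_K$ satisfies
\[
\E\big[e^{-\theta(R_j-\rho_\theta j)}\Phi_{r_j}(X_j)\big]\le\Phi_{r_0}(X_0)\exp\big\{\theta c_\theta\ln K+C(\ln K)^{2/3}\big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: deterministic bounds.} We have $r_k\ge\lambda^{1/8}=r_0=r_K$, so all levels are large when $K$ is large. Since $\beta_k|\phi_k|^2\le r_k^4\le\mu_k^{1/2}$, we have $\mu_k\le\mu_{k+1}\le\mu_k+\mu_k^{1/2}$. It follows that $|r_{k+1}-r_k|\le1$. Both $G_{k+1}$ and $r_{k+1}$ are $\mathcal F_k$-measurable. Define
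\[
\ell_k=1-\frac{\det G_k}{\det G_{k+1}}=\frac{\beta_k\phi_k'G_k^{-1}\phi_k}{1+\beta_k\phi_k'G_k^{-1}\phi_k}.
\]
Then
\begin{equation}\label{eq:lev}
\ell_k\le\beta_k\phi_k'G_k^{-1}\phi_k\le\lambda^{-1/2},\qquad
\sum_{k<K}\ell_k\le\ln\frac{\det G_K}{\det G_0}\le(n+1)\ln\big(1+K(2\ln K)^4\big).
\end{equation}
Put $\alpha=2\lambda^{-1/2}$, and take $K$ so large that $\alpha\le1$ and $K\ge|N|$. Then $\alpha_k:=\alpha-(1+\alpha)\ell_k\ge0$.

\emph{Step 2: pathwise comparison.} Let $e_k=(\hat N_k-N)\phi_k$. Completing the square gives, for every $M$,
\[
\|M-\hat N_k\|_{G_k}^2+\beta_k|Z_k-M\phi_k|^2=\|M-\tilde N\|^2_{G_{k+1}}+\beta_k(1-\ell_k)|\xi_k-e_k|^2,
\]
where $\tilde N$ is the unconstrained minimizer. The matrix $\hat N_{k+1}$ is the projection of $\tilde N$, in the norm $\|\cdot\|_{G_{k+1}}$, on a convex set containing $N$. So $\|N-\hat N_{k+1}\|_{G_{k+1}}\le\|N-\tilde N\|_{G_{k+1}}$. Take $M=N$ and sum over $k<j$:
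\begin{equation}\label{eq:rls}
0\le\lambda|N|^2+\sum_{k<j}\beta_k\big(|\xi_k|^2-(1-\ell_k)|\xi_k-e_k|^2\big).
\end{equation}
By \eqref{eq:R} and \eqref{eq:concave}, $\beta_kg(N\phi_k,Z_k)-g(z_k,Z_k)\le\frac12\beta_k(|\xi_k-e_k|^2-|\xi_k|^2)$. Summing and adding $\frac{1+\alpha}2$ times \eqref{eq:rls} yields
\begin{equation}\label{eq:path}
\sum_{k<j}\big[\beta_kg(N\phi_k,Z_k)-g(z_k,Z_k)\big]\le\lambda|N|^2+\frac12\sum_{k<j}\beta_k\big(\alpha|\xi_k|^2-\alpha_k|\xi_k-e_k|^2\big).
\end{equation}

\emph{Step 3: the perturbation.} Define $G_{K+1}$ by the same recursion. With a constant $C_3$ fixed below, let $f_k=\nu_k-\tau_k$, where
\begin{align*}
\nu_k&=\tfrac\theta2\Big\{\beta_k\big(\alpha|\xi_k|^2-\alpha_k|\xi_k-e_k|^2\big)-(1+C_3\alpha)\,\ell_k\tr\Gamma_\theta\Big\},\\
\tau_k&=\big(\tr G_{k+1}^{-1}-\tr G_{k+2}^{-1}\big)+(\lambda+K-k)^{-2}+K^{-1}.
\end{align*}
The three terms of $\tau_k$ are nonnegative, and $\sum_{k<K}\tau_k\le C$. We check the hypotheses of Proposition~\ref{prop:step} conditionally on $\mathcal F_k$. Since $|\xi_k|\le Cs$, we have $f_k\le\frac\theta2\alpha|\xi_k|^2\le\eta s^2$ for large $K$. This is (a).

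For (b), write $r=r_k$ and suppose $|\phi_k|\le r$, so that $\beta_k=1$. In the rest of this step, probabilities are under $\mathbb Q$ given $\mathcal F_k$. For large $K$, the measure $e^{\theta\alpha|\xi|^2}\mathcal N(0,\Gamma_\theta)(d\xi)$ is a multiple of a centered Gaussian law. Its integral against $e^{-\theta\alpha_k|\xi-e|^2}$ is therefore largest at $e=0$. Hence
\[
\EQ e^{\theta\alpha|\xi_k|^2-\theta\alpha_k|\xi_k-e_k|^2}\le\det\big(I-2\theta(1+\alpha)\ell_k\Gamma_\theta\big)^{-1/2}\le e^{\theta(1+C_3\alpha)\ell_k\tr\Gamma_\theta}
\]
for a suitable $C_3$, because $\ell_k\le\alpha$. That is, $\EQ e^{2\nu_k}\le1$.

We claim next that, for large $K$,
\begin{equation}\label{eq:excite}
\mathbb Q\big(\tau_k\ge e^{-r/2}\big)\ge\tfrac18 .
\end{equation}
If $r=2\ln K$, then $\tau_k\ge K^{-1}=e^{-r/2}$. If $r=(\lambda+K-k)^{1/8}$, then $\tau_k\ge r^{-16}\ge e^{-r/2}$. Otherwise $r=\mu_k^{1/8}$ and $\mu_{k+1}\le2r^8$. Let $u=(u_0,u_1')'$ be a unit eigenvector of $G_{k+1}$ for $\mu_{k+1}$. By the Sherman--Morrison formula,
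\[
\tau_k\ge\frac{\beta_{k+1}\phi_{k+1}'G_{k+1}^{-2}\phi_{k+1}}{1+\beta_{k+1}\phi_{k+1}'G_{k+1}^{-1}\phi_{k+1}}\ge\frac{\beta_{k+1}(u'\phi_{k+1})^2}{8r^{16}} .
\]
The vector $X_{k+1}$ is Gaussian, with a fixed positive definite covariance and a mean $\bar x$ satisfying $|\bar x|\le Cr$. Since $1\le|u_0+u_1'\bar x|+(1+|\bar x|)|u_1|$,
\[
\EQ(u'\phi_{k+1})^2\ge(u_0+u_1'\bar x)^2+C^{-1}|u_1|^2\ge C^{-1}r^{-2}.
\]
The fourth moment of a Gaussian variable is at most three times its squared second moment. By the Paley--Zygmund inequality, $(u'\phi_{k+1})^2$ is at least a quarter of its mean with probability at least $3/16$. Also $\beta_{k+1}\ge\frac12$ unless $|\phi_{k+1}|>(r-1)^{3/2}$. By Markov's inequality, the latter has probability at most $C/r\le1/16$. So $\tau_k\ge C^{-1}r^{-18}\ge e^{-r/2}$ with probability at least $1/8$, which proves \eqref{eq:excite}.

By \eqref{eq:excite}, $\EQ e^{-2\tau_k}\le1-\frac18e^{-r/2}$. Condition (b) follows for large $K$:
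\[
\EQ e^{f_k}\le\tfrac12\EQ e^{2\nu_k}+\tfrac12\EQ e^{-2\tau_k}\le1-\tfrac1{16}e^{-r/2}\le1-C_0e^{-r}.
\]

\emph{Step 4: conclusion.} Let $\mathcal E_j=\sum_{k<j}\{-\theta[\beta_kg(N\phi_k,Z_k)-y_k-\rho_\theta]+f_k\}$. By Proposition~\ref{prop:step}, $e^{\mathcal E_j}\Phi_{r_j}(X_j)$ is a $\mathbb P$-supermartingale. By \eqref{eq:path},
\[
-\theta(R_j-\rho_\theta j)-\mathcal E_j\le\theta\lambda|N|^2+\frac\theta2(1+C_3\alpha)\tr\Gamma_\theta\sum_{k<j}\ell_k+\sum_{k<j}\tau_k .
\]
By \eqref{eq:lev} and $\alpha\ln K=2(\ln K)^{2/3}$, the right side is at most $\theta c_\theta\ln K+C(\ln K)^{2/3}$ on every path.
\end{proof}

\subsection{The Cost of Estimating the Dual Market}

Lemma~\ref{lem:upper} and Corollary~\ref{cor:value} give, for every strategy,
\begin{equation}\label{eq:reglower}
\Reg_K(H,\theta)\ge\frac12\sum_{k<K}\EQ|z_k-\tilde\Theta_Z\phi_k|^2-O(1).
\end{equation}
The sum is a prediction error in the dual market. We bound prediction errors by the method of \citet{R84}, and then transfer the bound through the map $T$.

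\begin{lemma}\label{lem:pred}
Fix a learning rule and $\Omega>0$. Let $p\in\{1,n+1\}$. Regard the first $p$ columns of $\Theta$ as free and the others as fixed. For almost every value of the free columns such that $(\Theta,\Omega)$ is a market,
\[
\limsup_{K\to\infty}\frac1{\ln K}\sum_{k<K}\E|z_k-\Theta_Z\phi_k|^2\ge p\tr\Omega_{ZZ}.
\]
\end{lemma}

\begin{proof}
We may restrict $\Theta$ to a compact set of markets. Let $u$ be a unit eigenvector of $\Omega_{ZZ}$ with eigenvalue $\sigma^2$. Put $\bar u=(u',0)'\in\mathbb R^d$ and $P=I-\sigma^{-2}\Omega\bar u\bar u'$. We use $\vartheta=\Theta'\bar u$ and $P\Theta$ as linear coordinates for $\Theta$. Given $\mathcal F_k$, the variables $\bar u'Y_k\sim\mathcal N(\vartheta'\phi_k,\sigma^2)$ and $PY_k$ are independent, and together they determine $Y_k$. The conditional law of $PY_k$ depends on $\Theta$ only through $P\Theta$.

Let $\mathbb S$ be the law of the seed and of $Y_0,\dots,Y_{K-1}$ obtained by changing the conditional mean of $\bar u'Y_k$ to $u'z_k$. It does not depend on $\vartheta$. By the chain rule,
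\[
D_{\rm KL}(\mathbb P\,\|\,\mathbb S)=\frac1{2\sigma^2}\sum_{k<K}\E(u'z_k-\vartheta'\phi_k)^2 .
\]
Let $\hat\vartheta$ be the ordinary least-squares estimate of $\vartheta$, and let $\mathcal B_\vartheta=\{|\hat\vartheta-\vartheta|\le K^{-1/2}\ln K\}$. The matrix $K^{-1}\sum\phi_k\phi_k'$ has a positive definite limit, and the martingale $\sum\phi_k(\bar u'Y_k-\vartheta'\phi_k)$ has variance $O(K)$. Hence $\mathbb P(\mathcal B_\vartheta)\to1$ in every market.

The integral of $\mathbb S(\mathcal B_\vartheta)$ over the $p$ free coordinates of $\vartheta$ is at most $(2K^{-1/2}\ln K)^p$. So $\mathbb S(\mathcal B_\vartheta)\le K^{-p/2}(\ln K)^{p+1}$ outside a set of $\Theta$ of measure $O(1/\ln K)$. By data processing,
\[
D_{\rm KL}(\mathbb P\,\|\,\mathbb S)\ge\mathbb P(\mathcal B_\vartheta)\ln\frac1{\mathbb S(\mathcal B_\vartheta)}-\ln2 .
\]
Thus, for each $t<1$, the set of $\Theta$ where $\sum\E(u'z_k-\vartheta'\phi_k)^2<tp\sigma^2\ln K$ has measure tending to zero. Sum over an orthonormal eigenbasis of $\Omega_{ZZ}$. The set where the total error is below $tp\tr(\Omega_{ZZ})\ln K$ also has measure tending to zero. The points that belong to it for all large $K$ form a null set. Let $t\uparrow1$ along a sequence.
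\end{proof}

\begin{lemma}\label{lem:T}
The map $T$ is injective on $\mathcal M$. It sends each of $\mathcal M$ and $\mathcal M_0$ into itself, and within each, preimages of null sets are null.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:dual} gives $T(\mathcal M)\subset\mathcal M$. If $D_ZD_X'=0$, then $D_Z(I+D_X'\Pi D_X)^{-1}=D_Z$. So $T$ preserves $\Omega_{ZZ}$ and $\Omega_{ZX}$ in this case, and $T(\mathcal M_0)\subset\mathcal M_0$.

Suppose two markets in $\mathcal M$, with transition densities $p_1$ and $p_2$, have the same dual market. They have the same $N$, and $p_1q_1=p_2q_2$. By \eqref{eq:q},
\[
\ln(p_1/p_2)=\mathrm{const}+(w_1-w_2)(X^+)-(w_1-w_2)(x).
\]
Average under the stationary law of the first market. The constant equals the mean conditional relative entropy of $p_1$ with respect to $p_2$, so it is nonnegative. Averaging under the second market shows that it is nonpositive. The relative entropy therefore vanishes. As the stationary law of $X$ is nondegenerate, the markets coincide.

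The map $T$ is real analytic. Indeed, $\Omega^{1/2}$ is analytic in $\Omega>0$. The operators $\mathcal O,\mathcal S$ and their adjoints are given by series in the powers of $B$ that converge geometrically, uniformly on small complex neighborhoods. So $\Pi$ is analytic by \eqref{eq:Pi}, and $\Upsilon,\pi,\gamma_0$ solve nonsingular linear systems with analytic coefficients.

On a connected component of $\mathcal M$ or $\mathcal M_0$, the Jacobian determinant of $T$ cannot vanish identically. Otherwise the constant rank theorem, applied at a point of maximal rank, would contradict injectivity. Its zero set is therefore null. Off that set, $T$ is a local diffeomorphism.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $c_\theta=\frac{n+1}2\tr\Gamma_\theta$, as in \eqref{eq:Gamma}.
\begin{enumerate}[(i)]
\item In every market in the sense of Definition~\ref{def:market}, and for every $\theta>0$,
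\[
\Reg_K(\hat H_K,\theta)\le c_\theta\ln K+O\big((\ln K)^{2/3}\big).
\]
\item Fix $\theta>0$ and a learning rule $(H_K)$, which may be randomized and may depend on $\theta$. For almost every market in $\mathcal M$, and for almost every market in $\mathcal M_0$,
\[
\limsup_{K\to\infty}\frac{\Reg_K(H_K,\theta)}{\ln K}\ge c_\theta .
\]
\item Fix in addition any $\Omega>0$ and the last $n$ columns of $\Theta$, with $B$ stable. The rule may depend on these. For almost every first column of $\Theta$, the same upper limit is at least $c_\theta/(n+1)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $j=K$ in Proposition~\ref{prop:learn}. Since $r_0^4=r_K^4=(\ln K)^{1/3}$, \eqref{eq:Phi} gives
\[
J_K(\hat H_K,\theta)\ge\rho_\theta K-c_\theta\ln K-O\big((\ln K)^{2/3}\big).
\]
Combine this with Corollary~\ref{cor:value}.

(ii) By Fubini's theorem, the markets where the conclusion of Lemma~\ref{lem:pred} fails for $p=n+1$ form a null set in $\mathcal M$ and in $\mathcal M_0$. By Lemma~\ref{lem:T}, almost every market has its dual outside this set. Now use \eqref{eq:reglower} and $\tilde\Omega_{ZZ}=\Gamma_\theta$.

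(iii) The matrices $\Pi$ and $\Upsilon$ do not depend on the first column of $\Theta$, and $\gamma_0$ is affine in it. So $\tilde\Omega$ and the last $n$ columns of $\tilde\Theta$ are fixed, and the first column of $\tilde\Theta$ is an affine function of the first column of $\Theta$. This function is injective by Lemma~\ref{lem:T}, hence bijective. Apply Lemma~\ref{lem:pred} with $p=1$, and then \eqref{eq:reglower}.
\end{proof}

\begin{corollary}[Unknown Horizon]\label{cor:anytime}
Let $\hat H$ run $\hat H_4,\hat H_8,\hat H_{16},\dots$ on consecutive blocks of periods. In every market and for every $\theta>0$, $\Reg_K(\hat H,\theta)=O((\ln K)^4)$. In particular, $\hat H$ maximizes the long-run criterion $\liminf_KK^{-1}J_K(H,\theta)$, whose maximum is $\rho_\theta$.
\end{corollary}

\begin{proof}
Consider the process $\exp\{-\theta(R_k-\rho_\theta k)+U^0(X_k)\}$. By Proposition~\ref{prop:learn} and \eqref{eq:Phi}, a complete block of length $2^i\ge K_0$ multiplies its mean by at most $e^{Ci}$. An incomplete block multiplies it by at most $e^{Ci^4}$, because $r_j\le2\ln2^i$. In the finitely many shorter blocks, positions are bounded, so $\theta|g|\le C+2\eta s^2$. The bound for $q^0$ in Lemma~\ref{lem:lyap} shows that these blocks contribute a constant factor. There are $O(\ln K)$ blocks and $U^0$ is bounded below. Hence $J_K(\hat H,\theta)\ge\rho_\theta K-O((\ln K)^4)$, and Corollary~\ref{cor:value} concludes.
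\end{proof}

\section{Interpreting the Cost of Learning}

\subsection{Interpreting the Constant $c_\theta$}

By the Woodbury identity,
\[
\Gamma_\theta=\Omega_{ZZ}-\Omega_{ZX}\Pi(I+\Omega_{XX}\Pi)^{-1}\Omega_{XZ}.
\]
Equations \eqref{eq:Pi} and \eqref{eq:Gamma} show that $\Gamma_\theta\le\Omega_{ZZ}$ and that $\Gamma_\theta$ is nonincreasing in $\theta$. In a hybrid market,
\[
c_\theta=\frac{n+1}2\tr\Big[(\Sigma\Sigma')^{-1}\Sigma\,(I+\Lambda'\Pi\Lambda\,\Delta t)^{-1}\Sigma'\Big]\le\frac{m(n+1)}2,
\]
with equality when $\Sigma\Lambda'=0$. The right side is the familiar charge of $\frac12\ln K$ for each entry of $(a,A)$. Correlation can lower the charge. The dual measure damps factor shocks, so it also damps the part of the return noise correlated with them, and expected returns become easier to estimate.

The matrix $I+\Lambda'\Pi\Lambda\,\Delta t$ is the stationary counterpart of $-\mathcal A_{k+1}$ in \citet{LR26a}. The matrix that rotates their fractional Kelly strategy thus also sets the cost of learning. For the logarithmic loss, \citet{GdR05} found a similar variance factor in the redundancy of misspecified plug-in codes.

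\subsection{Comparison with the Best Affine Policy in Hindsight}

Let $R_K^{\rm hind}=\sup_M\sum_{k<K}[g(M\phi_k,Z_k)-y_k]$. This dominates the log excess return of every time-invariant affine policy, including $H^N$, and of every mixture of such policies in the sense of \citet{C91}.

\begin{proposition}\label{prop:hind}
Consider the hybrid market with $m=n=1$, $X_0=0$, $y_k=0$ and
\[
X_{k+1}=BX_k-\eps_k,\qquad Z_k=X_k-X_{k+1},\qquad\eps_k\sim\mathcal N(0,1),\quad 0<B<1 .
\]
For every $\theta>8$ and all $B$ sufficiently close to $1$,
\[
\limsup_{K\to\infty}\ -\frac1{\theta K}\ln\E\big[e^{-\theta R_K^{\rm hind}}\big]\le\frac{1-B^2}{2B\theta}<\rho_\theta .
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:dual} gives $\theta\rho_\theta=\frac12\ln(1+\Pi)$, where $\Pi=\min_t\{\theta(1-t)^2+(B-t)^2+\Pi t^2\}$. Equivalently, $\Pi^2+(1-B^2)\Pi=\theta(1-B)^2$. As $B\uparrow1$, the ratio of $\theta\rho_\theta$ to $(1-B^2)/(2B)$ tends to $(\sqrt{1+\theta}-1)/2$. This exceeds $1$ when $\theta>8$, which proves the strict inequality.

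Let $\bar{\mathbb P}$ give $\eps_k$ the mean $-\sqrt{K/B}\,(1-B^2)B^{K-1-k}$. Under $\bar{\mathbb P}$, the variable $\ln(d\bar{\mathbb P}/d\mathbb P)$ has mean at most $K(1-B^2)/(2B)$ and variance $O(K)$. Also $X_k=X_k^\circ+\bar x_k$, where $X^\circ$ has the original law and $\bar x_k=\sqrt{K/B}\,(B^{K-k}-B^{K+k})$. In probability,
\[
\frac1K\sum_{k<K}X_k^\circ(X^\circ_k-X^\circ_{k+1})\to\frac1{1+B},\qquad\frac1K\sum_{k<K}\bar x_k(\bar x_k-\bar x_{k+1})\to-\frac1{1+B}.
\]
The cross terms are of order $\sqrt K$, because $\sum|\bar x_k|=O(\sqrt K)$. So is $\sum Z_k=-X_K$. Hence $u:=K^{-1}\sum Z_k\phi_k\to0$, while $G:=K^{-1}\sum\phi_k\phi_k'$ has a positive definite limit. It follows that $R_K^{\rm hind}/K=\frac12u'G^{-1}u\to0$ in $\bar{\mathbb P}$-probability. Changing the measure back gives $\E[e^{-\theta R_K^{\rm hind}}]\ge\exp\{-K(1-B^2)/(2B)-o(K)\}$.
\end{proof}

One late excursion of the factor, of size $\sqrt K$, erases the growth of all affine policies at once. The same mechanism shapes the large deviations of autoregressive estimators \citep{BGR97,FP99}. The strategy $\hat H_K$ withdraws during such an excursion. In this market it beats the hindsight policy, under the risk-sensitive criterion, by an amount linear in $K$.

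\subsection{Shortfall Probabilities}

With known parameters, \citet{HNS10} minimize the asymptotic probability of missing a target growth rate by choosing $\theta$ to match the target. Here no such choice is needed. Let $\kappa_\theta$ be the stationary mean of $g(N\phi_k,Z_k)-y_k$ in the dual market, and let $\mathcal I_\theta=\theta(\rho_\theta-\kappa_\theta)$.

\begin{corollary}
In every market, for all $\theta>0$ and $t>0$,
\begin{align*}
\liminf_{K\to\infty}\frac1K\ln\inf_H\mathbb P\big(R_K(H)\le(\kappa_\theta+t)K\big)&\ge-\mathcal I_\theta,\\
\limsup_{K\to\infty}\frac1K\ln\mathbb P\big(R_K(\hat H)\le(\kappa_\theta+t)K\big)&\le-\mathcal I_\theta+\theta t .
\end{align*}
\end{corollary}

\begin{proof}
The second bound follows from Corollary~\ref{cor:anytime} and Markov's inequality. For the first, let $e_k=z_k-N\phi_k$, so that $R_K(H)-R_K(H^N)=\sum(e_k'\xi_k-\frac12|e_k|^2)$. If $\sigma>0$ and $\sigma\Gamma_\theta\le I$, then $\EQ e^{\sigma[R_K(H)-R_K(H^N)]}\le1$. Under $\mathbb Q$, we have $R_K(H^N)/K\to\kappa_\theta$ in probability. So the shortfall event has $\mathbb Q$-probability tending to one, uniformly in $H$. By \eqref{eq:density}, $K^{-1}\ln(d\mathbb P/d\mathbb Q)\to-\mathcal I_\theta$ in $\mathbb Q$-probability, and the bound follows.
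\end{proof}

\section{Consequences for Reinforcement Learning}

When prices are observed, a perturbed position reveals nothing new, as \citet{Au26} notes in a mean-variance setting. Inequality \eqref{eq:reglower} quantifies this for the exploratory controls of \citet{LR26a}. We evaluate the realized return \eqref{eq:R}, without averaging it over the policy.

\begin{corollary}
Suppose a learning rule uses $h_k=\bar h_k+v_k$, where $v_k\sim\mathcal N(0,\Psi_k)$ is independent of $\bar h_k$ and the market data jointly, and $\Psi_k$ is deterministic. Then parts (ii) and (iii) of Theorem~\ref{thm:main} hold with the regret replaced by
\[
\Reg_K(H_K,\theta)-\frac{\Delta t}2\sum_{k<K}\tr(\Psi_k\Sigma\Sigma').
\]
\end{corollary}

\begin{proof}
Let $\bar z_k=(\Sigma\Sigma'\Delta t)^{1/2}\bar h_k$. Then $\EQ|z_k-N\phi_k|^2=\EQ|\bar z_k-N\phi_k|^2+\tr(\Psi_k\Sigma\Sigma')\Delta t$. Insert this in \eqref{eq:reglower} and apply Lemma~\ref{lem:pred} to the rule $(\bar z_k)$, as in the proof of the theorem.
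\end{proof}

A fixed exploration covariance therefore causes linear regret. More generally, any policy gradient or actor-critic method run on the investor's own history is a learning rule. By Theorem~\ref{thm:main}, it can improve on the constant of $\hat H_K$ only on a null subset of $\mathcal M$.

\section{Conclusions}

In stable Gaussian factor markets with observed prices and factors, one least-squares Kelly strategy attains the optimal risk-sensitive value up to $(c_\theta+o(1))\ln K$, for every $\theta>0$ and every benchmark in the model. The constant is optimal almost everywhere in $\mathcal M$ and in $\mathcal M_0$. Learning selects the dual market on the paths that determine the criterion, and gradual withdrawal protects the investor in extreme states.

Two limitations remain. For hybrid markets with $\Sigma\Lambda'\ne0$, our upper and lower bounds differ by the factor $n+1$, and we have not determined the optimal constant. The results are also asymptotic. The threshold $K_0$ produced by the proof is very large, and the remainder terms are not uniform in the market or in $\theta$.

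\end{document}
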